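# No-regret Dynamics and Fictitious Play with More than Two Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** In two-player games, the usual no-regret dynamics follow continuous fictitious play in the long run. With more players this link breaks, because independent learners can synchronize. On an open set of $2\times2\times2$ ordinal potential games, every solution of correlated continuous fictitious play converges to a Nash equilibrium, yet smooth fictitious play with suitably chosen, slowly vanishing noise converges with positive probability to a correlated equilibrium outside the convex hull of the Nash equilibria. On another open set, exponential weights with slowly vanishing noise converge with positive probability to a non-Nash correlated equilibrium. In a nongeneric four-player game, regret matching from a given start almost surely keeps using an action that correlated fictitious play always abandons. For any number of players, we characterize the limit sets of no-regret dynamics that play approximate best replies.

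## 1 Introduction

When all players of a repeated game use no-regret strategies, their average play approaches the Hannan set [11]. That set is large, and one would like to know where in it the standard learning rules go. For two players, Viossat and Zapechelnyuk [25] gave an answer. Under regret matching [12], other potential based rules [13] and exponential weights, the limit set of the empirical frequencies is internally chain transitive for continuous fictitious play. In particular, if the frequencies converge, their limit is a Nash equilibrium.

With more players, a no-regret learner responds to the *joint* past play of the others. The natural benchmark is then correlated continuous fictitious play, in which players independently choose best replies to this joint play. Its defining correspondence is not convex valued, and whether it governs no-regret dynamics was left open in [25, Section 3.4(i)].

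We show that it does not, and that the failure is robust. Theorem 2 gives an open set of three-player games, with two actions each, in which all solutions of correlated fictitious play converge to Nash equilibria. In these games a no-regret version of smooth fictitious play, with a suitable noise distribution and a noise level that vanishes more slowly than $t^{-1/2}$, *converges* with positive probability to a correlated equilibrium that is not even a mixture of Nash equilibria. The games have an ordinal potential. The players use no signal and need not know each other's payoffs. Theorem 3 shows that, in the same range of noise levels, exponential weights also converge with positive probability to a non-Nash correlated equilibrium on an open set of games.

The reason is as follows. When the players are almost indifferent against the average play, their mixed actions move much faster than that average. They may lock onto a common cycle, whose phase then works as a public signal. With two players, nobody's best reply depends on the resulting correlation. With three, each player faces two synchronized opponents, and their correlation can be exactly what keeps her indifferent.

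Theorem 4 treats regret matching and the other $l_p$-norm strategies. In a nongeneric four-player game, with specified initial actions, they almost surely keep using an action that every solution of correlated fictitious play drops within a fixed time. Here it is sampling noise that sustains the correlation.

We also identify what survives. For no-regret dynamics that play approximate best replies, the possible limit sets are exactly the internally chain transitive sets of *convexified* fictitious play that lie in the Hannan set (Theorem 1).

Several earlier results are close to ours. The links between time averages and best-reply dynamics in Hofbauer, Sorin and Viossat [16] and Mertikopoulos and Sandholm [20] concern two-player games. Plank [23] observed that the time-average property of the two-player replicator dynamics can fail with more players. Kleinberg et al. [18] studied a three-player game in which learning cycles with payoffs above equilibrium, and Abbadi, Laraki and Mertikopoulos [1] study what ordinal information implies for regularized learning. We use two known ideas. The first is that regularized learning preserves volume, as the replicator dynamics does [15]. The second is that smoothing damps this motion [17], which Ellison and Fudenberg [9] showed can stabilize mixed *equilibria*. We apply them to a periodic orbit.

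Section 2 sets up the model and Section 3 characterizes limit sets. Section 4 contains the separation results, and Section 5 treats potential based dynamics in continuous time. The longer proofs are in the Appendix.

## 2 Preliminaries

Consider a finite $n$-player game with action sets $A_i$, profiles $A=\prod_iA_i$ and payoffs $u_i$. For $z\in\Delta(A)$, let $z_{-i}$ be the joint distribution of the actions of the opponents of $i$. Her regret for action $k$ is $R_{i,k}(z)=u_i(k,z_{-i})-u_i(z)$. The *Hannan set* $H$ consists of the $z$ at which all regrets are nonpositive. We identify mixed action profiles with product distributions.

In period $t$ the players independently draw actions $a_i(t)$ from mixed actions $q_i(t)$ that depend on the history. The average play is $z(t)=\frac1t\sum_{\tau\le t}a(\tau)$. A strategy has *no regret* if $\limsup_t\max_kR_{i,k}(z(t))\le0$ almost surely, whatever the others do. Let $\mathcal B$ be the class of profiles of no-regret strategies under which, almost surely,
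$$\max_k u_i(k,z_{-i}(t))-u_i(q_i(t+1),z_{-i}(t))\to0\qquad\text{for every }i.\tag{1}$$
This is a pathwise form of the mean-based property of [7].

The *$l_p$-norm strategy*, $1<p<\infty$, chooses $k$ with probability proportional to $[R_{i,k}(z(t))]_+^{p-1}$. In the first period, and whenever no regret is positive, it plays a fixed default action. *Regret matching* is the case $p=2$. These strategies have no regret [13], and once a player has a positive regret she always has one. They satisfy (1) by [25, Lemma 1 and Remarks 1–2], whose proofs do not use $n=2$.

Suppose that $A_i=\{-1,1\}$. Up to terms that do not affect incentives, $u_i(a)=a_iD_i(a_{-i})$. A *response function* is an odd, strictly increasing $C^\infty$ function $F:\mathbb R\to(-1,1)$ with $F'$ bounded and $1-|F|$ integrable. Under *smooth fictitious play with exponent* $\gamma\in(0,1)$, the first action is uniform and
$$\mathbb E[a_i(t+1)\mid\text{history}]=F_i\big(t^\gamma D_i(z(t))\big).$$
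This is a best reply under a payoff shock of size $t^{-\gamma}$. *Exponential weights* is the case $F_i=\tanh$.

Smooth fictitious play clearly satisfies (1), and it has no regret [3, 10, 11]. To recall why, let $\Psi'=F_i$, $\eta_t=t^{\gamma-1}$ and $U_i(t)=tD_i(z(t))$. Both $\Psi(y)-|y|$ and $\Psi(y)-yF_i(y)$ are bounded. Summing the increments of $\Psi(\eta_tU_i(t))/\eta_t$ gives
$$|U_i(T)|=\sum_{t<T}F_i(\eta_tU_i(t))\,D_i(a(t+1))+O(T^{\gamma}+T^{1-\gamma}).$$
The left side is the payoff of the best constant action. The sum differs from the realized payoff by $o(T)$ almost surely.

Let $B(z)$ be the set of profiles $a$ in which each $a_i$ is a best reply to $z_{-i}$. Consider absolutely continuous paths in $\Delta(A)$ satisfying, for almost all $t\ge1$,
$$\dot z(t)=\tfrac1t\big(b(t)-z(t)\big),\qquad b(t)\in\Delta\big(B(z(t))\big).\tag{2}$$
We call (2) *convexified fictitious play*. Requiring in addition that $b(t)$ be a product distribution gives *correlated continuous fictitious play* (correlated CFP), as defined in [25].

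A nonempty compact set $L$ is *internally chain transitive* (ICT) if, for all $\epsilon,T>0$, any two of its points can be joined by finitely many pieces of solutions inside $L$, each lasting at least $T$ in the time scale $\log t$, with jumps of size at most $\epsilon$.

## 3 Limit sets with any number of players

**Theorem 1.** *Consider any finite game.*

*(i) For every dynamics in $\mathcal B$, the limit set of $z(t)$ is almost surely contained in $H$ and ICT for convexified fictitious play.*

*(ii) Every subset of $H$ that is ICT for convexified fictitious play is the limit set of some dynamics in $\mathcal B$.*

The proof is in Appendix A.1. Part (i) adapts the argument of [25]. Part (ii) combines the construction of asymptotic pseudotrajectories from chains [4] with a trigger argument of the kind used in [21].

If $n=2$, or if incentives are linear in the opponents' marginals, the marginals of a solution of (2) follow ordinary continuous fictitious play. Part (i) then gives back Theorem 1 of [25]. In general, applying Theorem 1 to singletons gives the following.

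**Corollary 1.** *A point $z$ is the limit of some dynamics in $\mathcal B$ if and only if $z\in H$ and $z$ is supported on $B(z)$.*

The strategies in part (ii) are tailored to their target. One could therefore hope that ordinary learning rules, which randomize independently, never need the correlated velocities allowed by (2). The next section shows that they do.

## 4 No-regret dynamics is not perturbed correlated CFP

### 4.1 A robust separation

**Theorem 2.** *Let $0<\gamma<1/2$. There are response functions $F_1,F_2,F_3$ and a nonempty open set of $2\times2\times2$ games, all with an ordinal potential, such that in each of these games:*

*(i) every solution of correlated CFP converges to a Nash equilibrium, and its distance to the convex hull of the Nash equilibria is $O(1/t)$, uniformly over solutions;*

*(ii) with positive probability, under smooth fictitious play with these response functions and exponent $\gamma$, $z(t)$ converges to a correlated equilibrium outside that convex hull.*

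Players are indexed modulo 3. Against independent opponents with mean actions $m_j\in[-1,1]$, the expectation of $D_i$ is a multilinear function $D_i(m)$ that does not involve $m_i$. We use two open conditions on the game:

**(G1)** $D_i(a)$ has the sign of $a_{i+1}a_{i-1}$ for all $i$ and all $a\in A$.

**(G2)** $D_1,D_2,D_3$ have no common zero in $[-1,1]^3$.

Condition (G1) says that $a_1a_2a_3$ is an ordinal potential.

**Lemma 1.** *Under (G1) and (G2) there is a time $t_1$ after which every solution of correlated CFP plays only Nash equilibria, changing equilibrium at most once.*

*Proof.* Let $U(t)=tD(z(t))\in\mathbb R^3$. Then $\dot U=D(m)$ almost everywhere, with $m_i=\operatorname{sgn}U_i$ whenever $U_i\neq0$.

Call an open octant good if $U_1U_2U_3>0$ there. By (G1), in a good octant all $|U_i|$ increase, so a strict equilibrium is played forever. In the other octants all $|U_i|$ decrease. From a point with exactly one zero coordinate, the solution enters a good octant at once.

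Suppose that $U_i=U_j=0$ and $U_k\ne0$. Until the solution enters a good octant or $U_k$ vanishes, $|U_i|+|U_j|$ cannot increase, so the solution stays on this half-axis. Hence $D_i(m)=D_j(m)=0$ almost everywhere. By (G1) this determines $m$, and by (G2) $\dot U_k$ is a nonzero constant. If it points outward, $m$ is a Nash equilibrium and the half-axis can be left only for a good octant.

By (G2), the time spent at the origin has measure zero. So $\|U\|_1$ decreases at a rate bounded away from zero until the solution reaches a good octant or an outward half-axis. Since $U(1)$ is bounded, the lemma follows. ∎

Now consider smooth fictitious play, and put $y(t)=t^\gamma D(z(t))$. Let
$$\Phi(y)=D\big(F_1(y_1),F_2(y_2),F_3(y_3)\big),\qquad\eta_t=t^{\gamma-1},\qquad e_t=\eta_{t+1}^{-1}-\eta_t^{-1}.$$
Then
$$y(t+1)-y(t)=\eta_{t+1}\big[\Phi(y(t))-e_t\,y(t)+\xi(t+1)\big],\tag{3}$$
where $\xi$ is a bounded martingale difference and $e_t\sim(1-\gamma)t^{-\gamma}$. Thus $y(t)$ follows the flow $\dot y=\Phi(y)$, with noise and a vanishing damping.

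Since $\Phi_i$ does not depend on $y_i$, this flow preserves volume. The two multipliers of a periodic orbit, that is, the eigenvalues of its linearized return map, therefore have product 1. If they are not real, they equal $\exp(\pm\mathrm i\varphi)$ with $0<\varphi<\pi$, and we call the orbit *elliptic with angle* $\varphi$. Such an orbit persists, and stays elliptic, under small changes of the payoffs and $C^1$-small changes of the $F_i$.

Let $\pi(y)$ be the product distribution with means $F_i(y_i)$, and let $z^*$ be its time average over a periodic orbit. Both $\dot y_i$ and $F_i(y_i)\dot y_i$ average to zero, so
$$\mathbb E_{z^*}[D_i]=\mathbb E_{z^*}[a_iD_i]=0\qquad(i=1,2,3).\tag{4}$$
Given either of her actions, each player is indifferent. Hence $z^*$ is a correlated equilibrium.

**Lemma 2.** *For each $\gamma\in(0,1/2)$ there is $\varphi_0>0$ with the following property. If $\dot y=\Phi(y)$ has an elliptic orbit with angle less than $\varphi_0$, then under smooth fictitious play with exponent $\gamma$, $z(t)\to z^*$ with positive probability.*

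The damping makes the orbit weakly attracting, and for $\gamma<1/2$ the noise is too small to undo this. The proof is in Appendix A.2.

It remains to find an elliptic orbit in a game without a completely mixed equilibrium. Consider the step functions
$$f_1(y)=\operatorname{sgn}(y)\,\mathbf 1_{\{|y|>1\}},\qquad f_2(y)=\operatorname{sgn}y,\qquad f_3(y)=2\operatorname{sgn}y.$$

**Lemma 3.** *Write $f_i$ for $f_i(y_i)$. For small $\varepsilon>0$, the system*
$$\dot y_i=f_{i+1}-f_{i-1}+\varepsilon\big(f_{i+1}f_{i-1}+\tfrac15\big)\tag{5}$$
*has a periodic orbit in $(-2,2)^3$ that crosses the discontinuities transversally and one at a time. Its return map is affine. Its multipliers are not real and tend to $1$ as $\varepsilon\to0$.*

*Proof.* Let $s=y_1+y_2+y_3$ and $h=[|y_1|-1]_++|y_2|+2|y_3|$. Along (5),
$$\dot s=\varepsilon\big(f_1f_2+f_2f_3+f_3f_1+\tfrac35\big),\qquad\dot h=\varepsilon\big(3f_1f_2f_3+\tfrac15(f_1+f_2+f_3)\big).$$
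Take $\varepsilon=0$ and $(s,h)$ near $(0,4/3)$. Start at $y_1=(h+1+s)/2$, $y_2=s-y_1$, $y_3=0$. The solution runs through the four segments below. The last two columns record the drifts of $s$ and $h$ on them when $\varepsilon>0$.

| $(f_1,f_2,f_3)$ | velocity | duration | $5\dot s/\varepsilon$ | $5\dot h/\varepsilon$ |
|---|---|---|---|---|
| $(1,-1,2)$ | $(-3,1,2)$ | $(h-1+s)/6$ | $-2$ | $-28$ |
| $(0,-1,2)$ | $(-3,2,1)$ | $(h+2-2s)/6$ | $-7$ | $1$ |
| $(0,1,2)$ | $(-1,2,-1)$ | $(2-h+2s)/2$ | $13$ | $3$ |
| $(-1,1,2)$ | $(-1,3,-2)$ | $(h-1-s)/2$ | $-2$ | $-28$ |

At $(s,h)=(0,4/3)$ the successive vertices are
$$(\tfrac76,-\tfrac76,0),\quad(1,-\tfrac{10}9,\tfrac19),\quad(-\tfrac23,0,\tfrac23),\quad(-1,\tfrac23,\tfrac13),\quad(-\tfrac76,\tfrac76,0).$$
By the symmetry $y\mapsto-y$, four more segments close the orbit. On them $f$ and $\dot h$ change sign, $\dot s$ is unchanged, and $s$ is replaced by $-s$ in the durations. All crossings are simple and transversal.

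For small $\varepsilon$ the itinerary is the same. The return map to $\{y_3=0\}$ is then affine in the coordinates $(s,h)$, with coefficients smooth in $\varepsilon$. Summing duration times drift over the eight segments shows that it is
$$(s,h)\mapsto(s,h)+\tfrac\varepsilon5\,(24-18h,\ 24s)+O(\varepsilon^2).$$
It has a fixed point within $O(\varepsilon)$ of $(0,4/3)$, and its eigenvalues are $1\pm\mathrm i\varepsilon\sqrt{432}/5+O(\varepsilon^2)$. ∎

*Proof of Theorem 2.* Fix a small $\varepsilon>0$ and consider the game
$$D_i(a)=a_{i+1}a_{i-1}+\frac{\delta}{\varepsilon}(a_{i+1}-a_{i-1})+\frac{\delta^2}{5}.\tag{6}$$
It satisfies (G1) for small $\delta>0$. To check (G2), write $m_i=(\delta/\sqrt5)\tan\theta_i$. Then $D_i(m)=0$ means
$$\theta_{i+1}-\theta_{i-1}\equiv-\arctan(\varepsilon/\sqrt5)\pmod\pi.$$
Adding the three equations gives $3\arctan(\varepsilon/\sqrt5)\equiv0$, which is false for small $\varepsilon$.

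Convolve $f_i$ with an even smooth probability density of small support, and multiply by $\delta$. Modify the result outside $[-2,2]$ to obtain a smooth, odd, nondecreasing function $F_i^0$ that equals $\pm1$ outside $[-3,3]$. Near the orbit, the resulting field $\Phi$ is $\delta^2/\varepsilon$ times the smoothed version of (5).

Smoothing does not change the nearby trajectories outside the transition intervals. Indeed, while $y_i$ crosses such an interval, the other two responses are constant. So $\dot y_i$ is constant and the other two velocities are affine in $f_i(y_i)$, whose integral over the interval is unchanged. The smooth flow thus has an elliptic orbit, with angle less than $\varphi_0$ if $\varepsilon$ is small.

Put $F_i=(1-\lambda)F_i^0+\lambda\tanh$ with $\lambda>0$ small. These are response functions. The elliptic orbit and conditions (G1)–(G2) persist for all games near (6).

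Lemma 1 gives (i), and Lemma 2 gives convergence to $z^*$ with positive probability. At every Nash equilibrium, $\mathbb E\sum_ia_iD_i=\sum_i|D_i(m)|>0$ by (G2). By (4), $z^*$ is outside the convex hull of the Nash equilibria. ∎

### 4.2 Exponential weights

The response functions above were chosen for the purpose. Robust convergence to a non-Nash point also occurs under the standard one.

**Theorem 3.** *Let $0<\gamma<1/2$. There is a nonempty open set of $2\times2\times2$ ordinal potential games in which, under exponential weights with exponent $\gamma$, $z(t)$ converges with positive probability to a correlated equilibrium whose marginals are not a Nash equilibrium.*

*Proof.* Let $(c_1,c_2,c_3)=(3,3,-1)$ and
$$D_i(a)=a_{i+1}a_{i-1}+\frac{\delta c_i}{\varepsilon}(a_{i+1}-a_{i-1})-\delta^2 .$$
Put $y=\delta x$. After a constant change of time, the flow becomes, in the $C^1$ sense on bounded sets,
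$$\dot x_i=c_i(x_{i+1}-x_{i-1})+\varepsilon(x_{i+1}x_{i-1}-1)+O(\delta^2).$$
First set $\delta=0$. Introduce coordinates $(s,v,w)$ by
$$x=\Big(s+\frac{v+w}2,\ s+\frac{v-w}2,\ s+\frac v3\Big),\qquad\text{so that }s=3x_3-x_1-x_2 .$$
For $\varepsilon=0$ we have $\dot s=0$, $\dot v=-3w$ and $\dot w=v$. This motion has period $T=2\pi/\sqrt3$ and conserves $I=v^2+3w^2$. Over a period, any two distinct coordinates $x_j,x_k$ have means $s$ and covariance $I/12$.

The $\varepsilon$-term therefore contributes $s^2+I/12-1$ on average to $\dot s$. The part of its contribution to $(\dot v,\dot w)$ that is linear in $(v,w)$ is $-s(v,w)$, and the even parts do not affect the average of $\dot I$. So the return map is
$$(s,I)\mapsto(s,I)+\varepsilon T\big(s^2+I/12-1,\ -2sI\big)+O(\varepsilon^2).$$
By the implicit function theorem it has a fixed point near $(0,12)$, with multipliers $1\pm\mathrm i\sqrt2\,\varepsilon T+O(\varepsilon^2)$.

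Choose $\varepsilon$ small and then $\delta$ small. The game satisfies (G1), and Lemma 2 applies. Under $z^*$, the covariance of $a_{i+1}$ and $a_{i-1}$ is approximately $\delta^2$, hence positive. By (4), the value of $D_i$ at the product of the marginals of $z^*$ is minus this covariance. So player $i$ is not indifferent there, although her marginal is completely mixed. All of this persists in nearby games. ∎

A constant path at a non-product distribution is not a solution of correlated CFP. The limit set $\{z^*\}$ in Theorem 3 is therefore not ICT for correlated CFP.

### 4.3 Regret matching

Let $A_1=A_2=\{-1,0,1\}$, $A_3=\{-1,1\}$ and $A_4=\{\mathsf A,\mathsf B,\mathsf E\}$. For $\kappa>0$, define the game $\Gamma_\kappa$ by
$$u_1=a_1a_2,\qquad u_2=-a_1a_2,\qquad u_3=a_3a_2,$$
$$u_4(\mathsf A)=-\mathbf 1_{\{a_1a_2=0\}},\qquad u_4(\mathsf B)=-a_1a_3,\qquad u_4(\mathsf E)=-\kappa .$$
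Players 1 and 2 play matching pennies with an option to abstain, and player 3 has the incentives of player 1. Let $\mu(z)$ be the probability that $a_1a_2=0$, and let $c(z)=\mathbb E_z[a_1a_3]$. Action $\mathsf E$ is a best reply exactly when $\min(\mu,c)\ge\kappa$.

**Theorem 4.** *For every $p\in(1,\infty)$ there is $\kappa>0$ such that, in $\Gamma_\kappa$:*

*(i) no Nash equilibrium uses $\mathsf E$, no solution of correlated CFP uses $\mathsf E$ after time $1/\kappa$, and the marginals of every solution converge to the set of Nash equilibria;*

*(ii) if all players use the $l_p$-norm strategy, with default actions $0,1,-1$ for players $1,2,3$, then almost surely the frequency of $\mathsf E$ has upper limit at least $\kappa/11$.*

*Proof of (i).* In equilibrium $\mathbb Ea_1=\mathbb Ea_2=0$, so $c=0$ and $\mathsf E$ is not used.

Along a solution, let $X=t\,\mathbb E_{z(t)}a_1$ and $Y=t\,\mathbb E_{z(t)}a_2$. Then $\dot X=\operatorname{sgn}Y$ if $Y\ne0$, and $\dot Y=-\operatorname{sgn}X$ if $X\neq0$. An absolutely continuous function has zero derivative almost everywhere on its zero set. So at almost all times $X$ and $Y$ are both zero or both nonzero, and $|X|+|Y|$ is constant.

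If the constant is positive, nobody abstains, so $t\mu$ is constant. If it is zero, player 1's mean action is zero, so by independence $tc$ is constant. In both cases $\min(\mu,c)\le1/t$, and $\mathsf E$ is dropped by time $1/\kappa$.

At any limit point of the marginals, players 1–3 are indifferent and $\mathsf B$ is a best reply. The function $t\mu$ is nondecreasing. If it is bounded, nobody abstains in the limit and $\mathsf A$ is also a best reply. If it is unbounded, then $tc$ is constant and $\mathsf A$ is eventually dropped. Either way the limit point is an equilibrium. ∎

Fictitious play thus either cycles, which correlates players 1 and 3, or rests, which allows abstention. Regret matching produces correlation and abstention together, because sampling noise keeps the cumulative payoff differences at the same order $\sqrt t$ as the cumulative regrets. We prove this in Appendix A.3. A related role of sampling noise in $2\times2$ games is studied in [22].

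### 4.4 Comments

**(a)** The statements about correlated CFP in Theorems 2 and 4 are uniform over solutions. They therefore rule out more than the literal analogue of Theorem 1 of [25]. The long-run play of these no-regret dynamics cannot be approximated by the late parts of solutions of correlated CFP, however these solutions are chosen.

**(b)** For regret matching, the literal analogue already fails with three players. Drop player 4 from $\Gamma_\kappa$. No regret forces $\mathbb Ea_1=0$ on the limit set, so $tc$ is constant along any piece of a solution of correlated CFP inside it. If the limit set were ICT, $c$ would vanish on it. But Appendix A.3 shows that $\limsup c>0$ almost surely.

**(c)** Letting $\delta\to0$, the games of Theorems 2 and 3 can be taken arbitrarily close to the identical interest game with payoff $a_1a_2a_3$. This contrasts with the convergence results for piecewise linear fictitious play in two-player ordinal potential games [6], and for versions of regret matching in exact potential games [2, 8].

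**(d)** For $F_i=\tanh$, the flow $\dot y=\Phi(y)$ is the replicator dynamics. The orbit in Theorem 3 thus shows, on an open set of games, that the time average of a replicator trajectory can have a limit set that is not ICT for correlated CFP. Compare [16].

**(e)** Theorems 2 and 3 give positive probability only. More cannot be expected, since these games also have strict equilibria. They do not cover $\gamma\ge1/2$. We do not know whether discrete-time regret matching departs from correlated CFP on an open set of games.

## 5 Continuous-time no-regret dynamics

In the continuous-time dynamics of Hart and Mas-Colell [14], $\dot z=\frac1t(q_1\otimes q_2\otimes q_3-z)$, where $q_i$ is proportional to $\nabla P_i(R_i(z))$. As in [25], a *potential* $P_i$ is a convex, twice differentiable, nonnegative function with $\nabla P_i\ge0$ that vanishes on the nonpositive orthant. Outside that orthant, $\nabla P_i(x)\cdot x>0$, and $\partial_kP_i(x)=0$ if $x_k\le0$. Within this class the separation is robust.

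**Proposition 1.** *There are potentials $P_1,P_2,P_3$, a nonempty open set of games satisfying (G1)–(G2), and a nonempty open set of initial conditions, for which every limit point of the continuous-time no-regret dynamics lies outside the convex hull of the Nash equilibria.*

*Proof.* Take game (6), the functions $F_i^0$, their periodic orbit, a point $y^\circ$ on it, and its average $z^*$, which has full support. Subtract from $z^*$ a small multiple of the signed measure $a\mapsto a_1a_2a_3$. This keeps $D=0$ and makes each $\mathbb E[a_iD_i]$ negative. A further change of size $O(\nu)$, as in Step 3 of Appendix A.2, gives $z(1)$ with $D(z(1))=\nu y^\circ$.

Let $\Psi_i$ be the antiderivative of $F^0_i$ with $\nu\Psi_i(y_i^\circ)=\mathbb E_{z(1)}[a_iD_i]$. For small $\nu>0$ we have $\Psi_i<-3$ on $[-3,3]$. The convex set
$$K_i=\{(y-v,\,-y-v):v\ge\Psi_i(y)\}$$
contains the origin in its interior. Its smooth boundary consists of an arc in the open positive quadrant and two half-lines parallel to the axes, with normal $(1+F^0_i(y),1-F^0_i(y))$. Hence the cube of its gauge is a potential $P_i$.

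By homogeneity and the definition of $q_i$, the gauge $N_i$ of $tR_i(z(t))$ is constant along any solution. The variables $y_i=tD_i(z(t))/N_i$ satisfy
$$\dot y_i=\Phi_i(y)/N_i,\qquad t\,\mathbb E_{z(t)}[a_iD_i]=N_i\Psi_i(y_i).$$
For the chosen data, $N_i=\nu$ and $y$ follows the periodic orbit.

For nearby games and initial conditions, $y$ follows, up to time scale, the flow of a game near (6). As in the proof of Theorem 2, its return map is affine, with non-real eigenvalues of modulus one. So $y$ stays bounded and every limit point of $z(t)$ satisfies (4). As before, this excludes the convex hull of the Nash equilibria. ∎

## Appendix

### A.1 Proof of Theorem 1

*(i)* Containment in $H$ is the no-regret property. Let $b(t)=\bigotimes_iq_i(t+1)$. Then
$$z(t+1)-z(t)=\tfrac1{t+1}\big(b(t)-z(t)+\xi(t+1)\big),$$
where $\xi$ is a bounded martingale difference, so $\sum_t\xi(t)/t$ converges almost surely. By (1), every limit point $(z,b)$ of $(z(t),b(t))$ has $b\in\Delta(B(z))$. By compactness, the distance from $(z(t),b(t))$ to the graph of $z\mapsto\Delta(B(z))$ tends to zero.

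In logarithmic time, the interpolated path is thus a bounded perturbed solution of an upper semicontinuous differential inclusion with nonempty compact convex values. The limit set of such a path is ICT [5, Definition II and Theorem 3.6].

*(ii)* Let $L\subset H$ be ICT. Take a sequence in $L$ whose set of limit points is $L$, and join consecutive terms by chains with jumps tending to zero. In logarithmic time this gives a piecewise solution $\zeta:[0,\infty)\to L$ with limit set $L$, whose jumps vanish and occur at least one unit apart.

Put $b=\dot\zeta+\zeta\in\Delta(B(\zeta))$, and let $\hat z$ solve $\dot{\hat z}=b-\hat z$ with $\hat z(0)=\zeta(0)$. Between jumps $\hat z-\zeta$ decays exponentially, so it tends to zero.

For $t\ge2$, draw profiles $a(t)$ independently with laws $\int_{t-1}^tb(\log\tau)\,d\tau$, and choose $a(1)$ arbitrarily. By the strong law of large numbers, some realization satisfies $z(t)-\hat z(\log t)\to0$, with each $a(t)$ in $B(\zeta(\log\tau))$ for some $\tau\in[t-1,t]$. Fix it. Its averages have limit set $L$, and it satisfies (1).

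Let each player follow this sequence as long as everybody has done so. After a deviation, she starts any no-regret strategy afresh. If nobody deviates, she has no regret because $L\subset H$. Otherwise the finitely many initial periods do not affect her asymptotic regret. So this profile is in $\mathcal B$. ∎

### A.2 Proof of Lemma 2

Choose $\sigma$ and an integer $k\ge2$ such that
$$0<\sigma<\min(2\gamma,\,1-2\gamma),\qquad(k-1)\sigma>\gamma,\tag{7}$$
and put $\varphi_0=\pi/k$. The multipliers of the orbit are then not roots of unity of order at most $2k$.

*Step 1: a Lyapunov function.* For $e$ near $0$, the field $\Phi_e(y)=\Phi(y)-ey$ has a periodic orbit $\mathcal C_e$ with period $T_e$, both smooth in $e$. Take tubular coordinates $(\theta,w)\in\mathbb R/\mathbb Z\times\mathbb R^2$, smooth in $e$, in which $\mathcal C_e=\{w=0\}$ and
$$\dot\theta=1/T_e+O(|w|),\qquad\dot w=J_e(\theta)w+O(|w|^2).$$
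Let $M_e(\theta)$ be the fundamental matrix of $dw/d\theta=T_eJ_e(\theta)w$, and write $M_e=M_e(1)$. Since $\operatorname{div}\Phi_e=-3e$, Liouville's formula gives $\det M_e=\exp(-3eT_e)$.

The eigenvalues of $M_e$ are not real, so $Q_e(w)=|\det(w,M_ew)|$ is a positive definite quadratic form. It satisfies $Q_e(M_ew)=\det M_e\cdot Q_e(w)$. Therefore
$$V^{(2)}_e(\theta,w)=\exp(-3eT_e\theta)\,Q_e\big(M_e(\theta)^{-1}w\big)$$
is 1-periodic in $\theta$, and its derivative along $\Phi_e$ is $-3eV_e^{(2)}+O(|w|^3)$.

At $e=0$, the return map $P$ to $\{\theta=0\}$ preserves the area form given by the flux of $\Phi$. We use Birkhoff's normal form [24, §23]: near an elliptic fixed point whose multipliers are not roots of unity of order at most $2k$, a smooth area-preserving map is, in suitable coordinates, a rotation by an angle depending on the radius, up to terms of order $2k$. Hence there is a smooth function $I(w)=Q_0(w)+O(|w|^3)$ with $I\circ P-I=O(|w|^{2k})$.

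For a point near $\mathcal C_0$, let $w_0$ be its last crossing of $\{\theta=0\}$, and set
$$V_0=(1-\chi(\theta))\,I(w_0)+\chi(\theta)\,I(Pw_0),$$
where $\chi$ is smooth, equal to $0$ near $\theta=0$ and to $1$ near $\theta=1$. Then $V_0$ is smooth, its derivative along $\Phi$ is $O(|w|^{2k})$, and $V_0=V_0^{(2)}+N(\theta,w)$ with $N=O(|w|^3)$.

Put $V_e=V_e^{(2)}+N$. The smooth function $\nabla V_e\cdot\Phi_e+3eV_e$ is $O(|w|^3)$ for every $e$, and $O(|w|^{2k})$ at $e=0$. As $V_e$ is comparable to $|w|^2$,
$$\nabla V_e\cdot\Phi_e=-3eV_e+O\big(|e|V_e^{3/2}+V_e^k\big).\tag{8}$$
As a function of $(y,e)$, $V$ is smooth and its first derivatives are $O(V^{1/2})$.

*Step 2: staying near the orbit.* Let $W_t=t^\sigma V_{e_t}(y(t))$. We have $\eta_{t+1}e_t=(1-\gamma)/t+O(t^{-2})$ and $e_{t+1}-e_t=O(t^{-1-\gamma})$. For large $t$, on $\{W_t\le1\}$, Taylor's formula with (3) and (8) gives
$$\mathbb E[W_{t+1}\mid\text{history}]\le\Big(1-\frac{3(1-\gamma)-\sigma}{t}\Big)W_t+r_t\le W_t+r_t,$$
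where
$$r_t=C\big(t^{-1-\sigma/2}+t^{\gamma-1-(k-1)\sigma}+t^{\sigma/2-1-\gamma}+t^{\sigma+2\gamma-2}\big).$$
The four terms come from the two errors in (8), the change in $e_t$, and the second-order remainder. By (7), $\sum r_t<\infty$. The maximal inequality for nonnegative supermartingales, applied up to the first time $W_t>1$, yields
$$\Pr\Big[\sup_{t\ge t_0}W_t>1\ \Big|\ \text{history up to }t_0\Big]\le W_{t_0}+\sum_{t\ge t_0}r_t.\tag{9}$$

*Step 3: reaching the orbit.* The vectors $D(a)$ span $\mathbb R^3$. Otherwise the flow would have a nonconstant linear first integral, and $1$ would be a multiplier. Since $z^*$ has full support and $D(z^*)=0$, every small vector $v$ equals $D(z)$ for some $z\in\Delta(A)$ within $O(|v|)$ of $z^*$.

Apply this to $v=t_0^{-\gamma}y^\circ$ with $y^\circ\in\mathcal C_{e_{t_0}}$, and round $t_0z$ to integers with sum $t_0$. This gives a history with $|y(t_0)-y^\circ|=O(t_0^{\gamma-1})$, hence $W_{t_0}=O(t_0^{\sigma+2\gamma-2})$. Every finite history has positive probability, and for large $t_0$ the right side of (9) is below 1. So with positive probability the distance from $y(t)$ to $\mathcal C_0$ tends to zero.

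*Step 4: the average play.* Since $\pi-z^*$ has mean zero on $\mathcal C_0$, there is a smooth, compactly supported $G:\mathbb R^3\to\mathbb R^A$ with $\nabla G\cdot\Phi=\pi-z^*$ on $\mathcal C_0$. On the event of Step 3, (3) gives
$$\eta_{t+1}^{-1}\big[G(y(t+1))-G(y(t))\big]=\pi(y(t))-z^*+\nabla G(y(t))\cdot\xi(t+1)+o(1).$$
Summed by parts up to $T$, the left side is $O(T^{1-\gamma})$. Both $\nabla G\cdot\xi$ and $a(t+1)-\pi(y(t))$ are bounded martingale differences, so their sums are $o(T)$ almost surely. Hence $z(T)\to z^*$. ∎

### A.3 Proof of Theorem 4(ii)

Player 4 affects nobody, so we first study players 1–3, whose play does not depend on $\kappa$. Let $\nu(t)$ count the occurrences of their 18 action profiles up to period $t$. Let $X,Y,S,S'$ be the cumulative sums of $a_1$, $a_2$, $a_1a_2$ and $a_3a_2$. The cumulative regrets are linear in $\nu$:
$$\rho_{1,k}=kY-S,\qquad\rho_{2,k}=S-kX,\qquad\rho_{3,k}=kY-S'.$$
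The first two profiles are $(0,1,-1)$ and $(1,1,1)$. From then on each player has a positive regret, and the next profile has law $q(\nu,a)=W(\nu,a)/w(\nu)$, where
$$W(\nu,a)=\prod_{i=1}^3[\rho_{i,a_i}(\nu)]_+^{p-1},\qquad w(\nu)=\sum_aW(\nu,a).$$
Playing an action leaves the cumulative regret for that action unchanged. Writing $\mathbf 1_a$ for the unit vector at $a$, this means
$$W(\nu-\mathbf 1_a,a)=W(\nu,a).\tag{10}$$
This identity allows a forward and backward martingale argument in the spirit of Lyons and Zheng [19].

**Lemma 4.** *There is a constant $C$, depending only on $p$, with the following property. If $|g_t|\le t^{-1/2}$ and $\sum_aW(\nu,a)g_t(\nu,a)=0$ for all $t$ and $\nu$, then almost surely $\sum_{t=3}^Tg_t(\nu(t),a(t))\le C\log T$ for all large $T$.*

*Proof.* Let $\Lambda_t(\nu)=\mathbb E\big[\exp\big(\sum_{\tau=3}^tg_\tau(\nu(\tau),a(\tau))\big)\mathbf 1_{\{\nu(t)=\nu\}}\big]$. If $\Lambda_{t-1}\le Kw$, then by (10) and Hoeffding's lemma,
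$$\Lambda_t(\nu)\le K\sum_aW(\nu-\mathbf 1_a,a)\,e^{g_t(\nu,a)}=K\sum_aW(\nu,a)\,e^{g_t(\nu,a)}\le Ke^{1/(2t)}w(\nu).$$
Since $w(\nu(2))>0$, induction gives $\Lambda_T\le K'\sqrt T\,w$. There are at most $(T+1)^{18}$ values of $\nu(T)$, and $w=O(T^{3(p-1)})$ on them. So $\sum_\nu\Lambda_T(\nu)$ grows at most polynomially. Markov's inequality and the Borel–Cantelli lemma conclude. ∎

For a set $\mathcal T$ of periods, let
$$d(\mathcal T)=\limsup_{T\to\infty}\frac1{\log T}\sum_{t\le T,\ t\in\mathcal T}\frac1t.$$

**Claim 1.** *Let $P_i(t)$ be the $l_p$-norm of the positive part of $\rho_i(\nu(t))$. For each $K>0$, almost surely $d\{t:P_i(t-1)>K\sqrt t\}\le12C/K$.*

*Proof.* By convexity, $P_i(t)-P_i(t-1)\le\psi(\nu(t),a(t))$, where
$$\psi(\nu,a)=\sum_k\Big(\frac{[\rho_{i,k}(\nu)]_+}{\|[\rho_i(\nu)]_+\|_p}\Big)^{p-1}\big(u_i(k,a_{-i})-u_i(a)\big).$$
The coefficients are proportional to player $i$'s mixed action, so $\psi$ has mean zero under $q(\nu,\cdot)$. Also $|\psi|\le6$. Lemma 4 gives $\sum_{t=3}^Tt^{-1/2}(P_i(t)-P_i(t-1))\le6C\log T$ for large $T$. Summing by parts, $\sum_{t\le T}t^{-3/2}P_i(t-1)\le12C\log T+O(1)$. ∎

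**Claim 2.** *For $Z\in\{Y,S\}$ and $\alpha>0$, almost surely $d\{t:|Z(t-1)|\le\alpha\sqrt t\}\le16C\alpha$.*

*Proof.* Let $l(a)\in\{-1,0,1\}$ be the increment of $Z$ when $a$ is played. Let $\chi$ be the projection of $\mathbb R$ on $[-1,1]$, and put
$$f_t(\nu,a)=t^{-1/2}\,l(a)\,\chi\big(Z(\nu)/(2\alpha\sqrt t)\big).$$
The difference $f_t(\nu(t),a(t))-f_t(\nu(t-1),a(t))$ is nonnegative. For large $t$, it equals $1/(2\alpha t)$ whenever $|Z(t-1)|\le\alpha\sqrt t$ and $l(a(t))\ne0$.

Let $\bar f_t(\nu)$ be the mean of $f_t(\nu,\cdot)$ under $q(\nu,\cdot)$. Since $f_{t+1}-f_t=O(t^{-3/2})$ uniformly, the sum of these differences up to $T$ is
$$\sum_{t=3}^T\big[f_t(\nu(t),a(t))-\bar f_t(\nu(t))\big]-\sum_{t=3}^T\big[f_t(\nu(t),a(t+1))-\bar f_t(\nu(t))\big]+O(1).$$
By Lemma 4, the first sum is eventually at most $2C\log T$. The second is a martingale with increments at most $2t^{-1/2}$, so it is $o(\log T)$ almost surely. Thus the periods with $|Z(t-1)|\le\alpha\sqrt t$ and $l(a(t))\neq0$ have $d\le4C\alpha$.

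The regret for abstaining is the average of the other two regrets, so each of players 1 and 2 abstains with probability at most $1/2$. Hence $l(a(t))\ne0$ with conditional probability at least $1/4$. Sums of bounded martingale differences weighted by $1/t$ converge, and the claim follows. ∎

Choose $K$ large and $\alpha<K/2$ small so that $36C/K+32C\alpha\le1/2$. Call $t$ *good* if $|Y(t-1)|$ and $|S(t-1)|$ exceed $\alpha\sqrt t$ and all $P_i(t-1)\le K\sqrt t$. By the claims, the other periods have $d\le1/2$ almost surely. The good periods therefore have upper density at least $1/2$ in the ordinary sense.

The mean actions $m_1$ and $m_3$ always have the sign of $Y$, so $m_1m_3\ge0$. In a good period, the action $\operatorname{sgn}Y$ has the largest regret, which is at most $K\sqrt t$, and the opposite action trails it by $2|Y|$. Hence
$$|m_1|,|m_3|\ge\tfrac13\big(1-(1-2\alpha/K)^{p-1}\big).$$
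Moreover, one of players 1 and 2 has regret $|S|$ for abstaining, and abstains with probability at least $\frac13(\alpha/K)^{p-1}$.

Choose $\kappa\in(0,1)$ so that, in every good period, both $m_1m_3$ and the probability of $a_1a_2=0$ are at least $4\kappa$. By the strong law for martingale differences, almost surely
$$\limsup_{t\to\infty}\ \min\big(\mu(z(t)),c(z(t))\big)\ge2\kappa.$$
Both $\mu$ and $c$ move by at most $2/t$ per period. So for infinitely many $t$, their minimum exceeds $3\kappa/2$ throughout $[t,(1+\kappa/10)t]$. On these intervals $\mathsf E$ beats the other actions of player 4 by at least $\kappa/2$. Her $l_p$-norm strategy uses only pure actions that are $o(1)$-best replies [25, Lemma 1 and Remark 2], so for large $t$ she plays $\mathsf E$ throughout. Its frequency at the end of such an interval is at least $\kappa/(10+\kappa)-o(1)$, which exceeds $\kappa/11$ for large $t$. ∎

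## References

[1] O. Abbadi, R. Laraki and P. Mertikopoulos. What preferences can – and cannot – predict in multi-agent online learning. arXiv:2608.13810, 2026.

[2] I. Anagnostides, E. Tewolde, B. H. Zhang, I. Panageas, V. Conitzer and T. Sandholm. Convergence of regret matching in potential games and constrained optimization. arXiv:2510.17067, 2025.

[3] M. Benaïm and M. Faure. Consistency of vanishingly smooth fictitious play. *Math. Operations Res.* 38 (2013).

[4] M. Benaïm and M. W. Hirsch. Asymptotic pseudotrajectories and chain recurrent flows, with applications. *J. Dynam. Differential Equations* 8 (1996).

[5] M. Benaïm, J. Hofbauer and S. Sorin. Stochastic approximations and differential inclusions. *SIAM J. Control Optim.* 44 (2005).

[6] U. Berger. Two more classes of games with the continuous-time fictitious play property. *Games Econ. Behav.* 60 (2007).

[7] M. Braverman, J. Mao, J. Schneider and S. M. Weinberg. Selling to a no-regret buyer. *ACM Conference on Economics and Computation*, 2018.

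[8] Does regret matching converge in potential games? arXiv:2612.30801, 2026.

[9] G. Ellison and D. Fudenberg. Learning purified mixed equilibria. *J. Econ. Theory* 90 (2000).

[10] D. Fudenberg and D. Levine. Consistency and cautious fictitious play. *J. Econ. Dynam. Control* 19 (1995).

[11] J. Hannan. Approximation to Bayes risk in repeated play. In *Contributions to the Theory of Games III*. Princeton Univ. Press, 1957.

[12] S. Hart and A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. *Econometrica* 68 (2000).

[13] S. Hart and A. Mas-Colell. A general class of adaptive strategies. *J. Econ. Theory* 98 (2001).

[14] S. Hart and A. Mas-Colell. Regret-based continuous-time dynamics. *Games Econ. Behav.* 45 (2003).

[15] J. Hofbauer. Evolutionary dynamics for bimatrix games: a Hamiltonian system? *J. Math. Biol.* 34 (1996).

[16] J. Hofbauer, S. Sorin and Y. Viossat. Time average replicator and best-reply dynamics. *Math. Operations Res.* 34 (2009).

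[17] E. Hopkins. Two competing models of how people learn in games. *Econometrica* 70 (2002).

[18] R. Kleinberg, K. Ligett, G. Piliouras and É. Tardos. Beyond the Nash equilibrium barrier. *Innovations in Computer Science*, 2011.

[19] T. J. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158 (1988).

[20] P. Mertikopoulos and W. H. Sandholm. Learning in games via reinforcement and regularization. *Math. Operations Res.* 41 (2016).

[21] B. Monnot and G. Piliouras. Limits and limitations of no-regret learning in games. *Knowledge Engineering Review* 32 (2017).

[22] V. Muthukumar, S. Phade and A. Sahai. On the impossibility of convergence of mixed strategies with optimal no-regret learning. arXiv:2012.02125.

[23] M. Plank. Some qualitative differences between the replicator dynamics of two player and $n$ player games. *Nonlinear Analysis* 30 (1997).

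[24] C. L. Siegel and J. K. Moser. *Lectures on Celestial Mechanics*. Springer, 1971.

[25] Y. Viossat and A. Zapechelnyuk. No-regret dynamics and fictitious play. *J. Econ. Theory* 148 (2013); arXiv:1207.0660.
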